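\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\mathbf{e}}

\title{A Sharp First-Visit Error Bound for Aggregation in Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the maximum norm error of aggregation in finite-state dynamic programming with discount factor $\alpha$. Li and Bertsekas \cite{LB25}, extending a result of Tsitsiklis and Van Roy \cite{TvR96}, bounded this error by $\epsilon/(1-\alpha)$, where $\epsilon$ is the variation of the optimal cost within an aggregate state. Under the same assumption, we improve the bound to $\epsilon\big(1-\alpha^m(1-\tau)^m\big)/(1-\alpha)$. Here $m$ is the number of aggregate states, and $\tau\in[0,1]$ measures the imbalance between the disaggregation probabilities and the dynamics. The constant is the best possible for every $m$, $\alpha$, and $\tau$. We also prove a bound in terms of relative entropy, whose coefficient of $1/(1-\alpha)$ is optimal and independent of $m$. For policy evaluation and optimal stopping with steady-state weights we have $\tau=0$, so the error of hard or soft aggregation is at most $m\epsilon$, whatever the discount factor, the number of states, and the mixing rate.
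\end{abstract}

\section{The Aggregation Framework}\label{sec:framework}

Our setting is a Markovian decision problem with states $1,\ldots,n$ and discount factor $\alpha\in(0,1)$. At state $i$, a control $u$ from a finite set $U(i)$ moves the system to state $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)$. The optimal cost vector $J^*$ is the unique fixed point of the operator $T$ given by
$$(TJ)(i)=\min_{u\in U(i)}\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\alpha J(j)\big).$$
We write $P_\mu$ for the transition matrix of a stationary, possibly randomized, policy $\mu$. Costs are column vectors, distributions and weights are row vectors, and inequalities between them are componentwise. We write $\|\cdot\|$ for the maximum norm, $\e_i$ for the $i$th unit row vector, and $t^+=\max\{t,0\}$.

We use the aggregation framework of Bertsekas \cite[Section 6.5]{Ber12}. It consists of a set $\A$ of $m$ aggregate states and two matrices whose rows are probability distributions:
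\begin{itemize}
\item[(a)] The $m\times n$ matrix $D$ of \emph{disaggregation probabilities} $d_{xi}$.
\item[(b)] The $n\times m$ matrix $\Phi$ of \emph{aggregation probabilities} $\phi_{jy}$.
\end{itemize}
One stage of the \emph{aggregate problem} has the form $x\to i\to j\to y$, the three moves being governed by $d_{xi}$, $p_{ij}(u)$, and $\phi_{jy}$. Its optimal cost vector $r^*$, and the resulting approximation $\tilde J$ of $J^*$, are determined by
\begin{equation}\label{eq:bellman}
r^*=DT(\Phi r^*),\qquad \tilde J=\Phi r^*.
\end{equation}
The \emph{footprint} of $y\in\A$ is the set $S_y=\{j\mid\phi_{jy}>0\}$. In hard aggregation the footprints partition the state space, while in soft aggregation (Singh, Jaakkola, and Jordan \cite{SJJ94}) they may overlap. Schemes based on representative states or features are also special cases; see \cite{Ber18}. Let
$$\epsilon_y=\max_{i,j\in S_y}|J^*(i)-J^*(j)|,\qquad \epsilon=\max_{y\in\A}\epsilon_y.$$

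Li and Bertsekas \cite{LB25} assumed that
\begin{equation}\label{eq:support}
d_{xi}=0\qquad\hbox{for all }x\in\A\hbox{ and }i\notin S_x,
\end{equation}
and proved that
\begin{equation}\label{eq:old}
\|\tilde J-J^*\|\le\frac{\epsilon}{1-\alpha}.
\end{equation}
The case of hard aggregation is due to Tsitsiklis and Van Roy \cite{TvR96}. As noted in \cite{LB25}, the bound can be conservative, since it ignores the numerical values of the probabilities. The dependence of the error on $D$ was raised as a research question in \cite{Ber18}. Related results fall into two groups:
\begin{itemize}
\item[(a)] \emph{Maximum norm bounds}: The contraction argument for averagers (Gordon \cite{Gor95}) gives the residual bound $\|\Phi DJ^*-J^*\|/(1-\alpha)$. The recent bound of Guan, Maity, and Tsiotras \cite{GMT26}, for hard aggregation with steady-state weights and controls shared within each footprint, has the same factor $1/(1-\alpha)$. Amortila, Jiang, and Szepesv\'ari \cite{AJS23} showed that a factor of this order is unavoidable in off-policy evaluation, when states are observed only through linear features.
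\item[(b)] \emph{Bounds that exploit steady-state weights}: Tsitsiklis and Van Roy \cite{TvR97}, \cite{TvR99} bounded a weighted Euclidean norm of the error for policy evaluation and optimal stopping, with factors that diverge as $\alpha\to1$. The factors of Yu and Bertsekas \cite{YB10}, and of Mou, Pananjady, and Wainwright \cite{MPW20}, concern the same norm and depend on the projected transition matrix. Van Roy \cite{vR06} showed that invariant weights in hard aggregation improve the average performance loss of the greedy policy.
\end{itemize}

In this paper we sharpen \eqref{eq:old} for the same approximation $\tilde J$, in the same norm, and with no assumption beyond \eqref{eq:support}. The bound \eqref{eq:old} charges $\epsilon$ for every visit to an aggregate state. We will show that if $D$ is in balance with the dynamics, only the \emph{first} visit to each aggregate state need be charged, so the series $1+\alpha+\alpha^2+\cdots$ is cut off after $m$ terms. For arbitrary $D$, we determine the exact worst-case price of the imbalance. The usefulness of invariant weights is known from the works in (b). To our knowledge, however, it has not been shown before that they yield a maximum norm bound depending only on $m$ and $\epsilon$.

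\section{The First-Visit Error Bound}\label{sec:bound}

Call a nonnegative $m\times n$ matrix $Q$, with row sums at most 1, \emph{balanced} if there are weights $\pi_x>0$, $x\in\A$, such that
\begin{equation}\label{eq:balance}
\alpha\sum_{x\in\A}\pi_xq_{xj}\phi_{jy}\le\pi_yd_{yj},\qquad j=1,\ldots,n,\quad y\in\A.
\end{equation}
In words, the discounted flow that enters $y$ through state $j$ does not exceed the flow that leaves $y$ through $j$. The zero matrix is balanced, and if $Q$ is balanced, so is every $Q'$ with $0\le Q'\le Q$.

For a policy $\mu$, let $b^\mu_{xj}$ be the entries of the matrix $B_\mu=DP_\mu$. We measure the imbalance of $\mu$ in two ways:
$$\tau_\mu=\inf_{Q\ \rm balanced}\ \max_{x\in\A}\sum_{j=1}^n(b^\mu_{xj}-q_{xj})^+,\qquad
\kappa_\mu=\inf_{Q\ \rm balanced}\ \max_{x\in\A}\KL(b^\mu_{x\cdot}\,\|\,q_{x\cdot}),$$
where $\KL(p\|q)=\sum_{\{j\mid p_j>0\}}p_j\log(p_j/q_j)$. We have $\tau_\mu\in[0,1]$ and $\kappa_\mu\in[0,\infty]$. For a given $\mu$ these numbers do not depend on the costs, and any one balanced matrix gives upper bounds on them.

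We also need the function
$$v(\kappa)=\max\Big\{s-t\ \Big|\ s,t\in[0,1],\ \KL\big((s,1-s)\,\|\,(t,1-t)\big)\le\kappa\Big\},$$
which expresses the best bound on total variation in terms of relative entropy (Vajda \cite{Vaj70}). It is nondecreasing, and it is concave because $\KL$ is jointly convex. Pinsker's inequality gives $v(\kappa)\le\sqrt{\kappa/2}$, so $v$ is continuous on $[0,\infty)$. Moreover, $1-e^{-\kappa}\le v(\kappa)<1$ for finite $\kappa$, and $v(\infty)=1$.

\begin{proposition}[First-Visit Error Bound]\label{prop:main}
Assume \eqref{eq:support}, and let $\mu^*$ and $\tilde\mu$ be any policies that attain the minimum in $TJ^*$ and $T\tilde J$, respectively. Then
$$-N_{\tilde\mu}\,\epsilon\le\tilde J(i)-J^*(i)\le N_{\mu^*}\,\epsilon,\qquad i=1,\ldots,n,$$
where
\begin{equation}\label{eq:N}
N_\mu=\min\left\{\frac{1-\alpha^m(1-\tau_\mu)^m}{1-\alpha},\ \ m+\frac{v(\kappa_\mu)}{1-\alpha}\right\}.
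\end{equation}
In particular, $N_\mu\le1/(1-\alpha)$, with strict inequality whenever $\tau_\mu<1$.
\end{proposition}

\begin{proof}
The proof has three steps. The first starts from a standard componentwise comparison (see, e.g., Munos \cite{Mun07}). The third uses a truncated form of the known representation of a divergence as an integral of positive parts (see Liese and Vajda \cite{LV06}). We derive what we need from both.

\medskip\noindent\emph{Step 1: Arrivals and departures.}
By Eq.~\eqref{eq:bellman} and the choice of the two policies,
\begin{gather*}
\tilde J-J^*=\Phi DJ^*-J^*+\Phi D(T\tilde J-TJ^*),\\
\alpha P_{\tilde\mu}(\tilde J-J^*)\le T\tilde J-TJ^*\le\alpha P_{\mu^*}(\tilde J-J^*).
\end{gather*}
The matrix $(I-\alpha\Phi B_\mu)^{-1}$ is nonnegative for every $\mu$, so
\begin{equation}\label{eq:compare}
Z_{\tilde\mu}\le\tilde J-J^*\le Z_{\mu^*},\qquad\hbox{where }Z_\mu=(I-\alpha\Phi B_\mu)^{-1}(\Phi DJ^*-J^*).
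\end{equation}
It is therefore enough to show that $|Z_\mu(i)|\le N_\mu\epsilon$ for every $\mu$ and $i$.

Fix $\mu$ and $i$, write $B=B_\mu$ with entries $b_{xj}$, and define
$$a=\e_i(I-\alpha\Phi B)^{-1},\qquad w=a\Phi.$$
These nonnegative vectors satisfy
\begin{equation}\label{eq:flow}
a=\e_i+\alpha wB,\qquad\sum_{j=1}^na_j=\sum_{y\in\A}w_y=\frac1{1-\alpha}.
\end{equation}
Here $w_y$ is the expected discounted number of visits to $y$ in the aggregate problem. Of these, $a_j\phi_{jy}$ arrive through state $j$, and $w_yd_{yj}$ depart through state $j$. We have
\begin{equation}\label{eq:identity}
Z_\mu(i)=wDJ^*-aJ^*=\sum_{y\in\A}\sum_{j=1}^n(w_yd_{yj}-a_j\phi_{jy})J^*(j).
\end{equation}
For each $y$, the coefficients in the inner sum add to zero, and by \eqref{eq:support} they vanish outside $S_y$. Hence
\begin{equation}\label{eq:delta}
|Z_\mu(i)|\le\sum_{y\in\A}\epsilon_y\Delta_y,\qquad\hbox{where }\Delta_y=\sum_{j=1}^n(a_j\phi_{jy}-w_yd_{yj})^+.
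\end{equation}
We will bound $\sum_y\Delta_y$ by each of the two terms in Eq.~\eqref{eq:N}. Since $\Delta_y\le w_y$, we always have $\sum_y\Delta_y\le1/(1-\alpha)$. We may thus assume $\tau_\mu<1$ in Step 2, and $\kappa_\mu<\infty$ in Step 3.

\medskip\noindent\emph{Step 2: The first term.}
Take $\tau\in(\tau_\mu,1)$ and a balanced $Q$, with weights $\pi$, such that $\sum_j(b_{xj}-q_{xj})^+\le\tau$ for all $x$. After replacing $q_{xj}$ by $\min\{q_{xj},b_{xj}\}$ and scaling down the rows, we may assume that $Q\le B$ and that each row of $Q$ adds to exactly $1-\tau$. Put
$$\theta=\alpha(1-\tau),\qquad M=\alpha Q\Phi,\qquad s=\e_i+\alpha w(B-Q).$$
Then $M/\theta$ is a stochastic matrix on $\A$, and by Eq.~\eqref{eq:flow},
\begin{equation}\label{eq:source}
a=s+\alpha wQ,\qquad s\ge0,\qquad\sum_{j=1}^ns_j=1+\frac{\alpha\tau}{1-\alpha}=\frac{1-\theta}{1-\alpha}.
\end{equation}

Fix $y\in\A$, let $t=w_y/\pi_y$, and define $z_x=(w_x-t\pi_x)^+$, so that $z_y=0$. By Eqs.~\eqref{eq:balance} and \eqref{eq:source}, for all $j$ and $x$,
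$$a_j\phi_{jx}-t\pi_xd_{xj}\le\big(s+\alpha(w-t\pi)Q\big)_j\,\phi_{jx}\le(s+\alpha zQ)_j\,\phi_{jx}.$$
The last expression is nonnegative, so we may take positive parts and add over $j$:
$$\sum_{j=1}^n(a_j\phi_{jx}-t\pi_xd_{xj})^+\le(s\Phi+zM)_x,\qquad x\in\A.$$
The left side is at least $z_x$ for every $x$, and it equals $\Delta_y$ for $x=y$. Since $z_y=0$, this gives
\begin{equation}\label{eq:excess}
z+\Delta_y\e_y\le s\Phi+zM.
\end{equation}

Consider the Markov chain with transition matrix $M/\theta$, and let $k_y\ge0$ be the time of its first visit to $y$. Let $h$ be the column vector with components $h_x=E_x\{\theta^{k_y}\}$, where $x$ is the initial state and $\theta^\infty=0$. Then $h_y=1$, and $(Mh)_x=h_x$ for $x\ne y$. Using $z_y=0$ again, we have $zMh=zh$. Multiplying Eq.~\eqref{eq:excess} by $h$ therefore yields
\begin{equation}\label{eq:first}
\Delta_y\le\sum_{x\in\A}(s\Phi)_x\,E_x\{\theta^{k_y}\}.
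\end{equation}
Along any trajectory, those of the $m$ times $k_y$ that are finite are distinct nonnegative integers. Hence $\sum_y\theta^{k_y}\le1+\theta+\cdots+\theta^{m-1}$, and Eqs.~\eqref{eq:source} and \eqref{eq:first} give
$$\sum_{y\in\A}\Delta_y\le\frac{1-\theta}{1-\alpha}\,(1+\theta+\cdots+\theta^{m-1})=\frac{1-\theta^m}{1-\alpha}.$$
Letting $\tau\downarrow\tau_\mu$, we obtain the first term in Eq.~\eqref{eq:N}.

\medskip\noindent\emph{Step 3: The second term.}
Take $\kappa\in(\kappa_\mu,\infty)$ and a balanced $Q$, with weights $\pi$, such that $\KL(b_{x\cdot}\|q_{x\cdot})\le\kappa$ for all $x$. The concave function $v$ has a supergradient at $\kappa>0$, which is positive since $v(\kappa)<1=\lim_{k\to\infty}v(k)$. Denoting it by $1/\ell$, we have
\begin{equation}\label{eq:tangent}
\ell v(k)-k\le\ell v(\kappa)-\kappa,\qquad0\le k<\infty.
\end{equation}

Let $W\subset\mathbb R$ be a union of at most $m$ intervals of length $\ell$, to be chosen below, and define
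$$F(\beta,\gamma)=\int_W(\beta-e^\omega\gamma)^+\,d\omega,\qquad\beta,\gamma\ge0.$$
This function is nonnegative, positively homogeneous, subadditive, and nonincreasing in $\gamma$, and it satisfies $F(1,0)\le m\ell$. We claim that
\begin{equation}\label{eq:entropy}
\sum_{j=1}^nF(w_xb_{xj},\pi_xq_{xj})-F(w_x,\pi_x)\le\kappa w_x,\qquad x\in\A.
\end{equation}
This is clear if $w_x=0$, so let $w_x>0$. The left side is the integral over $W$ of
$$\sum_{\{j\mid b_{xj}>0\}}(w_xb_{xj}-e^\omega\pi_xq_{xj})^+-(w_x-e^\omega\pi_x)^+,$$
which is nonnegative because $\sum_jb_{xj}=1\ge\sum_jq_{xj}$. We thus obtain an upper bound by enlarging $W$ to a half-line $[-c,\infty)$. For $\beta,\gamma>0$ and all large $c$,
$$\int_{-c}^\infty(\beta-e^\omega\gamma)^+\,d\omega=\beta\big(\log(\beta/\gamma)+c-1\big)+\gamma e^{-c}.$$
As $q_{xj}>0$ whenever $b_{xj}>0$, for large $c$ the upper bound equals
$$w_x\KL(b_{x\cdot}\|q_{x\cdot})+\pi_xe^{-c}\bigg(\sum_{\{j\mid b_{xj}>0\}}q_{xj}-1\bigg)\le\kappa w_x,$$
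which proves the claim.

Using in turn Eq.~\eqref{eq:balance}, homogeneity, Eq.~\eqref{eq:flow} with subadditivity, and Eq.~\eqref{eq:entropy}, we have
\begin{align*}
\sum_{j,y}F(a_j\phi_{jy},\pi_yd_{yj})
&\le\sum_{j,y}F\big(a_j\phi_{jy},\alpha(\pi Q)_j\phi_{jy}\big)\\
&=\sum_jF\big(a_j,\alpha(\pi Q)_j\big)\\
&\le F(1,0)+\alpha\sum_{x,j}F(w_xb_{xj},\pi_xq_{xj})\\
&\le m\ell+\sum_xF(w_x,\pi_x)+\frac{\kappa}{1-\alpha}.
\end{align*}
In terms of the nonnegative functions
$$\Gamma_y(\omega)=\sum_{j=1}^n(a_j\phi_{jy}-e^\omega\pi_yd_{yj})^+-(w_y-e^\omega\pi_y)^+,$$
this inequality reads
\begin{equation}\label{eq:upper}
\sum_{y\in\A}\int_W\Gamma_y(\omega)\,d\omega\le m\ell+\frac{\kappa}{1-\alpha}.
\end{equation}

We now choose $W$, with one interval for each $y$ such that $w_y>0$. For such a $y$, let $C=\{j\mid a_j\phi_{jy}>w_yd_{yj}\}$ and
$$\bar a=\frac1{w_y}\sum_{j\in C}a_j\phi_{jy},\qquad\bar d=\sum_{j\in C}d_{yj},\qquad L=\log(1-\bar d+\bar de^\ell).$$
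Then $\Delta_y=w_y(\bar a-\bar d)$ and $0\le L\le\ell$. The interval assigned to $y$ consists of the points $\omega=\log(w_y/\pi_y)+t$ with $-L\le t\le\ell-L$. Keeping only this interval, and only the terms $j\in C$ in the sum that defines $\Gamma_y$, we obtain
\begin{align*}
\int_W\Gamma_y(\omega)\,d\omega
&\ge w_y\int_{-L}^{\ell-L}\big(\bar a-\bar de^t-(1-e^t)^+\big)\,dt\\
&=w_y\big(\ell\bar a-\bar de^{-L}(e^\ell-1)-L+1-e^{-L}\big)\\
&=w_y(\ell\bar a-L)\\
&=\ell\Delta_y-w_y(L-\ell\bar d).
\end{align*}
Let $\hat d=\bar de^{\ell-L}$, so that $1-\hat d=(1-\bar d)e^{-L}$. The relative entropy of $(\hat d,1-\hat d)$ with respect to $(\bar d,1-\bar d)$ is $k=\ell\hat d-L$. By the definition of $v$ and Eq.~\eqref{eq:tangent},
$$L-\ell\bar d=\ell(\hat d-\bar d)-k\le\ell v(k)-k\le\ell v(\kappa)-\kappa.$$
It follows that
$$\int_W\Gamma_y(\omega)\,d\omega\ge\ell\Delta_y-w_y\big(\ell v(\kappa)-\kappa\big).$$
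This also holds if $w_y=0$, since then $\Delta_y=0$. Adding over $y$, and using Eqs.~\eqref{eq:flow} and \eqref{eq:upper}, we obtain
$$\sum_{y\in\A}\Delta_y\le m+\frac{v(\kappa)}{1-\alpha}.$$
Letting $\kappa\downarrow\kappa_\mu$ completes the proof.
\end{proof}

The proof yields two refinements. First, if $B_\mu$ is itself balanced, Step 2 applies with $Q=B_\mu$ and $\tau=0$, and Eqs.~\eqref{eq:delta} and \eqref{eq:first} give
\begin{equation}\label{eq:local}
|Z_\mu(i)|\le\sum_{x\in\A}\phi_{ix}\,E_x\bigg\{\sum_{y\in\A}\alpha^{k_y}\epsilon_y\bigg\}\le\sum_{y\in\A}\epsilon_y.
\end{equation}
Thus an aggregate state contributes only its own variation, and only when it is first reached.

Second, Steps 2 and 3 did not use \eqref{eq:support}, so this condition and the footprints can be dispensed with. Take any vector $V$ and any closed intervals $I_y$, $y\in\A$, of length at most $\epsilon'$. Let $\rho_y(j)$ be the distance from $J^*(j)-V(j)$ to $I_y$, and put
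$$\eta=\|\Phi DV-V\|+\max_y\sum_jd_{yj}\rho_y(j)+\max_j\sum_y\phi_{jy}\rho_y(j).$$
In the $y$th inner sum of Eq.~\eqref{eq:identity}, write $J^*(j)$ as $V(j)$, plus a point of $I_y$, plus a remainder of magnitude $\rho_y(j)$. The middle parts contribute at most $\epsilon'\sum_y\Delta_y$ in absolute value, and by Eq.~\eqref{eq:flow} the others contribute at most $\eta/(1-\alpha)$. So for arbitrary $D$ and $\Phi$,
$$-N_{\tilde\mu}\epsilon'-\frac\eta{1-\alpha}\le\tilde J(i)-J^*(i)\le N_{\mu^*}\epsilon'+\frac\eta{1-\alpha},\qquad i=1,\ldots,n.$$
In this form, outlying states are weighted by their probabilities. The choice $V=J^*$, $I_y=\{0\}$ recovers the residual bound mentioned in Section~\ref{sec:framework}.

We next obtain bounds that require no knowledge of $\mu^*$ or $\tilde\mu$. Suppose that states are sampled with weights $\xi_i\ge0$ and then aggregated by $\Phi$, as in \cite{SJJ94}. This leads to the disaggregation probabilities
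\begin{equation}\label{eq:bayes}
d_{xi}=\frac{\xi_i\phi_{ix}}{\pi_x},\qquad\pi_x=\sum_{j=1}^n\xi_j\phi_{jx},
\end{equation}
where we assume that all $\pi_x$ are positive. Condition \eqref{eq:support} then holds automatically. Let $\bar P$ be the matrix with entries $\max_{u\in U(i)}p_{ij}(u)$.

\begin{proposition}[Error Bounds for Sampling Weights]\label{prop:weights}
Let $\Phi$ be arbitrary and let $D$ be given by Eq.~\eqref{eq:bayes}.
\begin{itemize}
\item[(a)] If $\theta\,\xi\bar P\le\xi$ for some $\theta\in[0,\alpha]$, then
$$\|\tilde J-J^*\|\le\frac{1-\theta^m}{1-\alpha}\,\epsilon.$$
In particular, if $\alpha\,\xi\bar P\le\xi$, then
\begin{equation}\label{eq:free}
\|\tilde J-J^*\|\le(1+\alpha+\cdots+\alpha^{m-1})\,\epsilon\le m\epsilon.
\end{equation}
\item[(b)] If $\alpha\,\xi R\le\xi$ for some $n\times n$ stochastic matrix $R$, then
$$\|\tilde J-J^*\|\le\Big(m+\frac{v(\kappa)}{1-\alpha}\Big)\epsilon,\qquad\hbox{where }\kappa=\max_{i,\,u\in U(i)}\KL\big(p_{i\cdot}(u)\,\|\,R_{i\cdot}\big).$$
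\end{itemize}
\end{proposition}

\begin{proof}
We have $\pi D=\xi$ and $\pi_yd_{yj}=\xi_j\phi_{jy}$. Hence $DR$ is balanced for every substochastic matrix $R$ with $\alpha\xi R\le\xi$. For (a), take $R=(\theta/\alpha)P_\mu$ and use $P_\mu\le\bar P$, to obtain $\tau_\mu\le1-\theta/\alpha$ for every $\mu$. For (b), the joint convexity of $\KL$ gives $\kappa_\mu\le\kappa$ for every $\mu$. Both parts now follow from Prop.~\ref{prop:main}.
\end{proof}

Here are some cases where the proposition applies, with hard or soft aggregation and with weights that do not depend on the costs:
\begin{itemize}
\item[(a)] \emph{Policy evaluation}: If there is a single policy, with transition matrix $P$, then $\bar P=P$. The bound \eqref{eq:free} holds when $\xi$ is an invariant distribution of $P$, and also when it is a discounted occupancy measure $\nu(I-\alpha P)^{-1}$ with $\nu\ge0$. For hard aggregation, this covers the limit of on-policy TD(0).
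\item[(b)] \emph{Optimal stopping}: Let the termination state form an aggregate state by itself, and on the other states let $\xi$ be an invariant distribution of the unstopped chain. The weight of the termination state does not affect $D$, and setting it to $\alpha/(1-\alpha)$ gives $\alpha\xi\bar P\le\xi$. Thus \eqref{eq:free} holds for the optimal cost.
\item[(c)] \emph{Irreversible or weak control}: Let $\varrho$ be the spectral radius of $\bar P$. For any $\theta\in[0,\alpha]$ with $\theta\varrho<1$ and any positive $\nu$, the weights $\xi=\nu(I-\theta\bar P)^{-1}$ satisfy $\theta\xi\bar P\le\xi$. They yield \eqref{eq:free} whenever $\alpha\varrho<1$. This is true for all $\alpha$ if $\bar P$ is block triangular with substochastic diagonal blocks, as in stopping problems with several exercise rights.
\item[(d)] \emph{General problems with an exploratory policy}: In Prop.~\ref{prop:weights}(b), let $R$ be the transition matrix of a randomized policy, and let $\xi$ be an invariant distribution or a discounted occupancy measure of $R$. For uniform exploration we have $\kappa\le\log\max_i|U(i)|$. For instance, in every problem with two controls per state, the error is then at most $\big(m+0.59/(1-\alpha)\big)\epsilon$.
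\end{itemize}

The following two examples show the sharpness of the two terms in Eq.~\eqref{eq:N}. Each uses hard aggregation and a single policy $\mu$. In that setting any prescribed vector $J$ is equal to $J^*$ for the costs $g(i,j)=J(i)-\alpha J(j)$.

\begin{example}[Sharpness of the First Term]\label{ex:first}
Fix $m\ge1$, $\alpha\in(0,1)$, $\tau\in[0,1]$, and $\epsilon>0$, and let $\theta=\alpha(1-\tau)$. For $x=1,\ldots,m$, let $S_x=\{x^-,x^+\}$, with $J^*(x^-)=0$ and $J^*(x^+)=\epsilon$. For small $\delta>0$, define an irreducible stochastic matrix $R$ as follows. For $x<m$, both states of $S_x$ move to $(x+1)^-$. Both states of $S_m$ move to $1^-$ with probability $\delta^m$, to $x^+$ with probability $\delta^{m-x}$ for each $x<m$, and to $m^+$ otherwise.

The invariant measure $\xi$ of $R$ that gives mass 1 to $S_m$ satisfies
$$\xi(x^-)=\delta^m+\cdots+\delta^{m-x+1}\quad(x\le m),\qquad\xi(x^+)=\delta^{m-x}\quad(x<m).$$
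Define $D$ by Eq.~\eqref{eq:bayes}. Then $DR$ is balanced, and $d_{xx^+}\to1$ for every $x$ as $\delta\to0$. Let the actual system move according to $R$ with probability $1-\tau$, and move to $1^-$ with probability $\tau$. Then $\tau_\mu\le\tau$ for each $\delta$.

As $\delta\to0$, the vector $r^*$ converges to the solution of
\begin{align*}
r_x&=\epsilon+\theta r_{x+1}+\alpha\tau r_1,\qquad x<m,\\
r_m&=(1-\theta)\epsilon+\theta r_m+\alpha\tau r_1.
\end{align*}
Back substitution gives $(1-\theta)r_1=(1-\theta^m)\epsilon+\alpha\tau r_1$. Since $1-\theta-\alpha\tau=1-\alpha$, we obtain
$$\lim_{\delta\to0}\big(\tilde J(1^-)-J^*(1^-)\big)=\frac{1-\alpha^m(1-\tau)^m}{1-\alpha}\,\epsilon.$$
Thus the first term in Eq.~\eqref{eq:N} cannot be reduced for any $m$, $\alpha$, and $\tau$. The case $\tau=0$ shows that \eqref{eq:free} is sharp even for irreducible chains with steady-state weights.
\end{example}

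\begin{example}[Sharpness of the Second Term]\label{ex:second}
Fix $\kappa\ge0$, and let $(s,t)$ attain the maximum in the definition of $v(\kappa)$. Consider one aggregate state with footprint $\{1,2\}$ and disaggregation probabilities $(t,1-t)$. Let both rows of the transition matrix be $(s,1-s)$, and let $J^*(1)=0$ and $J^*(2)=\epsilon>0$. The matrix $Q=(t,1-t)$ is balanced, so $\kappa_\mu\le\kappa$, while
$$\tilde J(1)-J^*(1)=\frac{(1-t)-\alpha(1-s)}{1-\alpha}\,\epsilon\ge\frac{v(\kappa)}{1-\alpha}\,\epsilon.$$
Taking $m$ disjoint copies, we see that for no $m$ and $\kappa$ can the coefficient $v(\kappa)$ be replaced by a smaller one that is valid for all $\alpha$.

Example~\ref{ex:first} with $\tau=0$ has $\kappa_\mu=0$, so letting $\alpha\to1$ shows that the additive constant $m$ is needed as well. Finally, we have
$$\frac{1-\alpha^m}{1-\alpha}\ge(1-e^{-1})\min\Big\{m,\frac1{1-\alpha}\Big\}.$$
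The two examples together therefore show that for all $m$, $\alpha$, and $\kappa$, the worst-case ratio $\|\tilde J-J^*\|/\epsilon$ is within a factor of 3 of $\min\{1/(1-\alpha),\ m+v(\kappa)/(1-\alpha)\}$.
\end{example}

In the basic case of policy evaluation with hard aggregation, balance is also necessary for the error to remain bounded as $\alpha\to1$. The worst-case error of a fixed architecture either stays below $m\epsilon$ or grows in proportion to $1/(1-\alpha)$.

\begin{proposition}[Necessity of Balance]
Consider a single policy with transition matrix $P$, and a hard aggregation scheme satisfying \eqref{eq:support}. Assume that $DP\Phi$ is irreducible, let $\pi$ be its invariant distribution, and let $\xi=\pi D$. Denote by $K(\alpha)$ the supremum of $\|\tilde J-J^*\|$ over all costs for which $\epsilon\le1$. Then
$$\lim_{\alpha\to1}(1-\alpha)K(\alpha)=\frac12\sum_{j=1}^n\big|(\xi P)_j-\xi_j\big|.$$
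If this limit is zero, then $DP$ is balanced and $K(\alpha)\le1+\alpha+\cdots+\alpha^{m-1}$ for all $\alpha$.
\end{proposition}

\begin{proof}
With a single policy, Eq.~\eqref{eq:compare} gives $\tilde J-J^*=Z_\mu$. Fix $i$, and let $a$ and $w$ be as in Step 1. The footprints are disjoint, so $\sum_y\Delta_y=\frac12\sum_j|a_j-(wD)_j|$. By Eq.~\eqref{eq:identity}, $Z_\mu(i)$ attains this value when $J^*$ is the indicator of $\{j\mid(wD)_j>a_j\}$. In view of Eq.~\eqref{eq:delta}, $K(\alpha)$ is the maximum of this value over $i$.

Now $w=\e_i\Phi(I-\alpha DP\Phi)^{-1}$, so irreducibility gives $(1-\alpha)w\to\pi$ as $\alpha\to1$. Hence $(1-\alpha)wD\to\xi$, and by Eq.~\eqref{eq:flow}, $(1-\alpha)a\to\xi P$. This proves the limit formula. If the limit is zero, then $\xi P=\xi$. Since $D$ has the form \eqref{eq:bayes} for this $\xi$, the last assertion follows from Prop.~\ref{prop:weights}(a) and its proof.
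\end{proof}

The gain over \eqref{eq:old} is large when $m$ is small relative to $1/(1-\alpha)$ and the imbalance is small. It can be negligible when the controls strongly alter the dynamics, or when each aggregate state has a single representative that the system seldom reaches exactly. For large $m$, Eq.~\eqref{eq:local} still helps if the aggregate chain tends to revisit its states. We leave open whether the number of distinct aggregate states visited can be replaced, up to a constant factor, by the length of the trajectory after its loops are erased.

\end{document}
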